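\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{Learning with Statistical Equality Constraints:\\ A Short Proof by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Requirements such as group fairness lead to learning problems in which some expected losses must take prescribed values. Barthakur and Chamon proved that the value of such a problem is close to that of its empirical Lagrangian dual, even for non-convex losses and models. Their argument imports Lyapunov's convexity theorem and passes through two relaxed problems and their duals. We give a short, self-contained proof that does neither. The convexity that is needed comes from a rounding procedure that leaves only finitely many feature vectors undecided. One separation lemma then supplies all the multipliers, and an inclusion of hypothesis classes replaces the perturbation analysis. The resulting bound is also sharper, as it no longer contains the multiplier of the functional problem.
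\end{abstract}

\section{Introduction}

A trained predictor often has to meet specifications besides having a small loss. Some of them are exact: demographic parity, for example, asks that several groups receive positive decisions at the same rate. Such specifications can be imposed as constraints on expected losses, and the constrained problem can be attacked through a Lagrangian dual built from samples. Since the problem is rarely convex, one has to show that this dual has approximately the right value.

For inequality constraints, this was done in \cite{CR20,CPCR23}. Barthakur and Chamon \cite[Theorem~3.1]{BC25} extended the guarantee to equalities. They compare the parametrized problem with a functional one, in which two predictors may be spliced along any measurable set, and show that the functional problem has no duality gap.

Their proof takes thirteen lemmas, three propositions and two imported theorems. Much of its weight comes from one obstacle: an equality must be met exactly, so approximate splicing is not enough. Exactness is obtained from Lyapunov's theorem on vector measures, whose usual proof rests on the Radon--Nikodym, Banach--Alaoglu and Krein--Milman theorems \cite{Lin66}. Duality is then carried back to the parametrized problem through two relaxations and a perturbation bound for their duals.

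In this paper, we show that a counting argument removes the obstacle and that the relaxations are unnecessary. Suppose there are $n$ expected losses. A mixture of two predictors can be rounded, without changing these losses, until it is a proper mixture on at most $n$ cells of any given finite partition. Repeating this on finer and finer grids leaves at most $n$ \emph{points}, and these have probability zero. We recall the setting (Section~\ref{sec:problem}) and state the theorem in a sharper form (Theorem~\ref{thm:main}). Its proof (Appendix~\ref{app:proof}) consists of two lemmas and two short estimates. The deepest facts it uses are dominated convergence and the separation of convex sets in $\R^n$.

\section{Problem formulation}\label{sec:problem}

\subsection{Equality-constrained learning}

The setting is that of \cite{BC25}, with the objective and the constraints numbered together. There are $I$ inequalities and $J$ equalities, and we put $n=1+I+J$. For $k=0,\dots,I+J$, let $\P_k$ be the law of a random feature vector $x\in\X\subseteq\R^d$ and a target $y\in\Y$, and let $\ell_k:\R^K\times\Y\to\R$ be a loss. For a predictor $\phi:\X\to\R^K$, write
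\[
F_k(\phi)=\E_{\P_k}\big[\ell_k(\phi(x),y)\big],\qquad C=(F_1,\dots,F_{I+J}),\qquad F=(F_0,C).
\]
The constraints require $C$ to lie in the cone $\NN=(-\infty,0]^I\times\{0\}^J$. Given a class of models $\HH=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is any subset of a Euclidean space, the learning problem is
\begin{equation}\label{P}\tag{P}
P^\star=\inf\{F_0(f_\theta):\theta\in\Theta,\ C(f_\theta)\in\NN\}.
\end{equation}
Its feasible parameters form the set $\mathrm{Feas}(\mathrm P)$.

\subsection{Empirical dual formulation}

Multipliers range over $\Gamma=[0,\infty)^I\times\R^J$, so that $\gamma\cdot c\le0$ whenever $\gamma\in\Gamma$ and $c\in\NN$. The dual of \eqref{P} is
\begin{equation}\label{D}\tag{D}
D^\star=\sup_{\gamma\in\Gamma}q(\gamma),\qquad q(\gamma)=\inf_{\theta\in\Theta}\big[F_0(f_\theta)+\gamma\cdot C(f_\theta)\big],
\end{equation}
and the sign condition just noted gives $D^\star\le P^\star$. Now draw $N_k$ independent samples from each $\P_k$, and define $\hat F_k$, $\hat C$ and $\hat F$ with sample means in place of expectations. The empirical dual is
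\begin{equation}\label{Dhat}\tag{$\hat{\mathrm D}$}
\hat D^\star=\sup_{\gamma\in\Gamma}\hat q(\gamma),\qquad \hat q(\gamma)=\inf_{\theta\in\Theta}\big[\hat F_0(f_\theta)+\gamma\cdot\hat C(f_\theta)\big].
\end{equation}

\section{Generalization error}\label{sec:main}

The error $P^\star-\hat D^\star$ is the sum of the duality gap $P^\star-D^\star$ and the dual estimation error $D^\star-\hat D^\star$. We use the four assumptions of \cite{BC25}, with the same numbering. The first says that the problem stays feasible when the constraint levels move slightly.

\begin{assumption}\label{a:int}
The origin is an interior point of both $C(\HH)-\NN$ and $\hat C(\HH)-\NN$, where $A-B=\{a-b:a\in A,\ b\in B\}$.
\end{assumption}

\paragraph{Duality gap.}
A class $\Phi$ of predictors is \emph{decomposable} if it contains $\one_Z\phi+\one_{Z^c}\psi$ for all $\phi,\psi\in\Phi$ and all measurable $Z\subseteq\X$. The functional problem and its dual are
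\begin{align}
P_\phi^\star&=\inf\{F_0(\phi):\phi\in\Phi,\ C(\phi)\in\NN\},\label{Pphi}\tag{$\mathrm P_\phi$}\\
D_\phi^\star&=\sup_{\gamma\in\Gamma}\ \inf_{\phi\in\Phi}\big[F_0(\phi)+\gamma\cdot C(\phi)\big].\label{Dphi}\tag{$\mathrm D_\phi$}
\end{align}
Put $\P_+=\sum_k\P_k$ and fix $p\in[1,\infty]$.

\begin{assumption}\label{a:fun}
Under each $\P_k$, the law of $x$ is atomless. The class $\Phi$ is decomposable and satisfies $\HH\subseteq\Phi\subseteq L^p(\R^K;\P_+)$. There are a solution $\phi^\star$ of \eqref{Pphi}, a parameter $\bar\theta\in\Theta$ and $\nu>0$ with $\|\phi^\star-f_{\bar\theta}\|_{L^p(\P_+)}\le\nu$.
\end{assumption}

\begin{assumption}\label{a:lip}
The maps $z\mapsto\ell_k(z,y)$ are $L$-Lipschitz for all $k$ and $y$. The maps $\theta\mapsto f_\theta(x)$ are $L_\theta$-Lipschitz for all $x$.
\end{assumption}

Let $\Theta_\nu$ consist of the parameters with $F_k(f_\theta)\le L\nu$ for $1\le k\le I$ and $|F_k(f_\theta)|\le L\nu$ for $k>I$. Their largest distance from feasibility is
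\[
R(\nu)=\sup_{\theta\in\Theta_\nu}\ \inf_{\theta_0\in\mathrm{Feas}(\mathrm P)}\|\theta-\theta_0\|_2 .
\]

\paragraph{Dual estimation error.}
The samples enter through uniform convergence, which in particular requires $F$ to be finite on $\HH$.

\begin{assumption}\label{a:uc}
There is a real function $\zeta^{\mathrm{UC}}(N,\delta)$, decreasing to $0$ in $N$, such that for every $k$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}|F_k(f_\theta)-\hat F_k(f_\theta)|\le\zeta^{\mathrm{UC}}(N_k,\delta).
\]
\end{assumption}

\paragraph{Main result.}
Write $N_{\min}=\min_kN_k$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:int}--\ref{a:uc} hold, $R(\nu)<\infty$ and $P^\star_\phi>-\infty$. Then \eqref{Dphi}, \eqref{D} and \eqref{Dhat} have solutions $\gamma_\phi^\star$, $\gamma^\star$ and $\hat\gamma^\star$. Fix $\delta\in(0,1)$ and put $\zeta=\zeta^{\mathrm{UC}}(N_{\min},\delta)$. With probability at least $1-(1+I+J)\delta$, every choice of these solutions satisfies
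\begin{equation}\label{eq:sharp}
-(1+\|\hat\gamma^\star\|_1)\,\zeta\ \le\ P^\star-\hat D^\star\ \le\ L\nu+LL_\theta R(\nu)+(1+\|\gamma^\star\|_1)\,\zeta ,
\end{equation}
and consequently
\begin{equation}\label{eq:orig}
|P^\star-\hat D^\star|\le(1+\|\gamma_\phi^\star\|_1)L\nu+LL_\theta R(\nu)+\big(1+\max\{\|\gamma^\star\|_1,\|\hat\gamma^\star\|_1\}\big)\,\zeta .
\end{equation}
\end{theorem}

The existence statement and \eqref{eq:orig} make up \cite[Theorem~3.1]{BC25}. By \eqref{eq:sharp}, the term $\|\gamma_\phi^\star\|_1L\nu$ can be deleted from that bound. The proof is in Appendix~\ref{app:proof}. Two remarks relate it to the original.

\begin{remark}[Comparison with the original proof]
From \cite{BC25} we keep the comparison with \eqref{Pphi}, the use of $R(\nu)$ to restore feasibility, and the treatment of the estimation error. Three things change.

First, the convexity of $F(\Phi)$ is proved directly (Lemma~\ref{lem:round}). This removes the appeal to Lyapunov's theorem. It also removes the work of checking its hypothesis, namely the Hahn--Jordan argument that the losses induce atomless signed measures. We use atomlessness only to say that a finite set is null.

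Second, the relaxed problems $(\mathrm P_{\theta\nu})$ and $(\mathrm P_{\phi\nu})$ of \cite{BC25}, their duals and the perturbation lemma all disappear. They serve there to prove $D^\star\ge D_\phi^\star-\|\gamma_\phi^\star\|_1L\nu$. But $\HH\subseteq\Phi$ already gives $D^\star\ge D_\phi^\star$.

Third, the imported duality theorem \cite[Proposition~4.4.1]{Ber09} gives way to one explicit separation (Lemma~\ref{lem:sep}). It is stated for a convex hull, so it covers all three duals at once.
\end{remark}

\begin{remark}[Reading the hypotheses]
The statement in \cite{BC25} lists only Assumptions 1--3, but its bound contains $\zeta^{\mathrm{UC}}$ and its proof uses Assumption~4. The distributions are there simply called atomless. This refers to the law of $x$: the proof in \cite{BC25} splits sets of the form $A\times\Y$, and the theorem is false if only the joint laws are atomless (Appendix~\ref{app:example}). Finally, the second half of Assumption~\ref{a:int} is a condition on the sample. If it holds only for some samples, the conclusions about \eqref{Dhat} apply to those samples.
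\end{remark}

\section{Conclusion}

The generalization bound for equality-constrained learning needs neither the theory of vector measures nor a sensitivity analysis of relaxed problems. Rounding and one separating hyperplane place $D^\star$ between $P_\phi^\star$ and $P^\star$. A Lipschitz estimate shows that these two values are close, and uniform convergence does the rest. In particular, the multipliers are needed only in the statistical part of the bound.

\appendix

\section{Related work}

\paragraph{Duality in constrained learning.}
Lyapunov's theorem was used to close duality gaps in resource allocation \cite{LZ08,Rib12} before it was applied to learning \cite{CPCR23,BC25}. Kalogerias and Pougkakiotis \cite{KP} treat risk constraints through an infinite-dimensional extension of it, and Rahimi et al.\ \cite{RPK26} build on their result to study inequality constraints over kernel classes. Boero et al.\ \cite{BHCR26} consider pointwise inequalities and control the gap by how well the hypothesis class approximates its convex hull. For the theorem with equalities, the only earlier proof we know is that of \cite{BC25}.

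\paragraph{Convexity of ranges.}
The statement of Lemma~\ref{lem:round} is a known form of the convexity part of Lyapunov's theorem \cite{Lya40}. That theorem has many proofs, including \cite{Hal48,Lin66,Art90,Ros05,Tar90}, and two are close to our argument. Lindenstrauss \cite{Lin66} perturbs a fractional solution along a linear dependence, after using weak$^*$ compactness to find an extreme one. Tardella \cite{Tar90} avoids functional analysis by means of the Shapley--Folkman theorem. We do not need compactness of the range, and since the features lie in $\R^d$ we can use one sequence of grids for all distributions and losses.

\paragraph{Rounding by linear dependence.}
The rounding step is the classical one of Beck and Fiala \cite{BF81}; see the survey \cite{Bar08}. Alon and Graur \cite{AG20} alternate it with subdivision to split measures on an interval approximately. Our construction runs such a scheme indefinitely and counts the points that survive. For measures on the integers, the same count is obtained from the Krein--Milman theorem in \cite[Lemma~2.1]{BBFKVW}.

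\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Preliminaries}

For $\phi,\psi\in\Phi$, Assumption~\ref{a:lip} gives
\[
\E_{\P_k}\big|\ell_k(\phi(x),y)-\ell_k(\psi(x),y)\big|\le L\,\E_{\P_k}\|\phi(x)-\psi(x)\|_2 .
\]
The expectation on the right is at most $\|\phi-\psi\|_{L^p(\P_+)}$, because $\P_k$ is a probability measure and $\P_k\le\P_+$. It is at most $L_\theta\|\theta-\theta'\|_2$ when $\phi=f_\theta$ and $\psi=f_{\theta'}$. Thus the losses, being integrable on $\HH$, are integrable on all of $\Phi$, and
\begin{equation}\label{eq:lip}
|F_k(\phi)-F_k(\psi)|\le L\|\phi-\psi\|_{L^p(\P_+)},\qquad
|F_k(f_\theta)-F_k(f_{\theta'})|\le LL_\theta\|\theta-\theta'\|_2 .
\end{equation}

We use the separating hyperplane theorem in its basic form \cite[Section~2.5.1]{BV04}: if $A,B\subseteq\R^n$ are non-empty, convex and disjoint, then some $z\ne0$ satisfies $z\cdot a\ge z\cdot b$ for all $a\in A$ and $b\in B$. The next lemma is the standard way of turning such a hyperplane into a multiplier.

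\begin{lemma}\label{lem:sep}
Let $V\subseteq\R\times\R^{I+J}$, and suppose that the origin is interior to $\{c-u:(s,c)\in V,\ u\in\NN\}$. Then
\[
q_V(\gamma)=\inf_{(s,c)\in V}(s+\gamma\cdot c)
\]
attains its maximum over $\Gamma$, and the maximum equals $p_V=\inf\{s:(s,c)\in\conv V,\ c\in\NN\}$.
\end{lemma}

\begin{proof}
Some point of $V$ has $c\in\NN$, so $p_V<\infty$. Replacing $V$ by $\conv V$ does not change $q_V$, and $\gamma\cdot c\le0$ on $\Gamma\times\NN$. Hence $q_V\le p_V$ on $\Gamma$, which settles the case $p_V=-\infty$.

Otherwise, separate $\conv V$ from the disjoint convex set $(-\infty,p_V)\times\NN$. This gives $(\alpha,\gamma)\ne0$ with
\[
\alpha s+\gamma\cdot c\ \ge\ \alpha s'+\gamma\cdot u\qquad\text{for all }(s,c)\in V,\ s'<p_V,\ u\in\NN .
\]
The right side is bounded above, so $\alpha\ge0$ and $\gamma\in\Gamma$. If $\alpha=0$, then $\gamma\cdot(c-u)\ge0$ while $c-u$ covers a neighborhood of the origin, so $\gamma=0$ too. We may therefore scale to $\alpha=1$. Taking $u=0$ and $s'\uparrow p_V$ gives $q_V(\gamma)\ge p_V$.
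\end{proof}

\subsection{Functional strong duality}

\begin{lemma}\label{lem:round}
The set $F(\Phi)\subseteq\R^n$ is convex.
\end{lemma}

\begin{proof}
Fix $\phi,\psi\in\Phi$ and $t\in(0,1)$. For bounded measurable $w:\X\to\R$, define $T(w)\in\R^n$ by
\[
T(w)_k=\E_{\P_k}\Big[w(x)\big(\ell_k(\phi(x),y)-\ell_k(\psi(x),y)\big)\Big].
\]
The map $T$ is linear, and $F(\one_Z\phi+\one_{Z^c}\psi)=F(\psi)+T(\one_Z)$. The constant function $w_0\equiv t$ satisfies $tF(\phi)+(1-t)F(\psi)=F(\psi)+T(w_0)$. By decomposability, it is enough to find a measurable set $Z$ with $T(\one_Z)=T(w_0)$.

List the half-spaces $\{x_i\le a\}$ with $1\le i\le d$ and $a$ rational. Let $\EE_r$ be the partition of $\X$ into the non-empty cells cut out by the first $r$ of them. These partitions are finite, each refines the previous one, and any two distinct points eventually lie in different cells.

\emph{Rounding.} We construct functions $w_r:\X\to[0,1]$, constant on the cells of $\EE_r$, with $T(w_r)=T(w_0)$. At stage $r\ge1$, start from $w=w_{r-1}$, and call a cell of $\EE_r$ \emph{fractional} if $0<w<1$ on it. If there are more than $n$ fractional cells $E$, their vectors $T(\one_E)\in\R^n$ are linearly dependent. So some non-zero linear combination $v$ of their indicators has $T(v)=0$. Replace $w$ by $w+\tau v$, with the largest $\tau>0$ that keeps all values in $[0,1]$. This preserves $T(w)$, changes no value that is already $0$ or $1$, and brings at least one more cell to $0$ or $1$. Repeat until at most $n$ fractional cells remain, and call the result $w_r$.

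\emph{Counting.} Let $S=\{x:0<w_r(x)<1\text{ for all }r\}$. This set has at most $n$ points, since $n+1$ of its points would eventually lie in $n+1$ different fractional cells. The law of $x$ is atomless, so $S$ is null under every $\P_k$. The values $0$ and $1$ are permanent, so outside $S$ the functions $w_r$ converge pointwise to $\one_Z$, where $Z=\bigcup_r\{w_r=1\}$. By dominated convergence, $T(\one_Z)=\lim_rT(w_r)=T(w_0)$.
\end{proof}

By Assumption~\ref{a:int} and $\HH\subseteq\Phi$, Lemma~\ref{lem:sep} applies to $V=F(\Phi)$. This set is its own convex hull, so $p_V=P_\phi^\star$ and
\begin{equation}\label{eq:strong}
D_\phi^\star=P_\phi^\star .
\end{equation}

\subsection{Duality gap}

By \eqref{eq:lip}, each coordinate of $F(f_{\bar\theta})$ is within $L\nu$ of that of $F(\phi^\star)$. Hence $\bar\theta\in\Theta_\nu$ and $F_0(f_{\bar\theta})\le P_\phi^\star+L\nu$. For every $\theta_0\in\mathrm{Feas}(\mathrm P)$, a set that is non-empty by Assumption~\ref{a:int}, it follows from \eqref{eq:lip} that
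\[
P^\star\le F_0(f_{\theta_0})\le P_\phi^\star+L\nu+LL_\theta\|\bar\theta-\theta_0\|_2 .
\]
The infimum of the last norm over $\theta_0$ is at most $R(\nu)$. Also $D_\phi^\star\le D^\star$, because $\HH\subseteq\Phi$. Together with \eqref{eq:strong}, this gives
\begin{equation}\label{eq:chain}
P_\phi^\star=D_\phi^\star\ \le\ D^\star\ \le\ P^\star\ \le\ P_\phi^\star+L\nu+LL_\theta R(\nu).
\end{equation}

\subsection{Dual estimation error}

By Assumption~\ref{a:uc} and a union bound, with probability at least $1-n\delta$ we have $|F_k(f_\theta)-\hat F_k(f_\theta)|\le\zeta$ for all $k$ and $\theta$. On this event, the brackets in \eqref{D} and \eqref{Dhat} differ by at most $(1+\|\gamma\|_1)\zeta$ for every $\theta$ and $\gamma$. Taking infima over $\theta$, we find that any solutions $\gamma^\star$ of \eqref{D} and $\hat\gamma^\star$ of \eqref{Dhat} satisfy
\begin{equation}\label{eq:est}
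\begin{aligned}
D^\star=q(\gamma^\star)&\le\hat q(\gamma^\star)+(1+\|\gamma^\star\|_1)\zeta\le\hat D^\star+(1+\|\gamma^\star\|_1)\zeta,\\
\hat D^\star=\hat q(\hat\gamma^\star)&\le q(\hat\gamma^\star)+(1+\|\hat\gamma^\star\|_1)\zeta\le D^\star+(1+\|\hat\gamma^\star\|_1)\zeta .
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

By Assumption~\ref{a:int}, Lemma~\ref{lem:sep} applies to each of $F(\Phi)$, $F(\HH)$ and $\hat F(\HH)$. It yields the solutions $\gamma_\phi^\star$, $\gamma^\star$ and $\hat\gamma^\star$. All terms of \eqref{eq:chain} are finite, so
\[
0\le P^\star-D^\star\le L\nu+LL_\theta R(\nu).
\]
Adding the bounds on $D^\star-\hat D^\star$ from \eqref{eq:est} gives \eqref{eq:sharp}, with probability at least $1-(1+I+J)\delta$. Both ends of \eqref{eq:sharp} are bounded in absolute value by the right side of \eqref{eq:orig}. \qed

\section{Additional theory}

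The two observations below concern the scope of Assumption~\ref{a:fun}. Neither is used in Appendix~\ref{app:proof}.

\subsection{Example: atomless joint laws are not enough}\label{app:example}

Let $\X=\{0\}$, and let $y$ be uniform on $[-1,1]$ under both $\P_0$ and $\P_1$, so that the joint laws are atomless. Take $I=0$, $J=1$, $\Theta=[-1,1]$, $f_\theta\equiv\theta$, $\ell_0(z,y)=-|z|$ and $\ell_1(z,y)=z$. The class $\Phi=\HH$ is decomposable because $\X$ is a single point. The remaining hypotheses hold with $L=L_\theta=1$, $\nu=R(\nu)=1/4$ and $\zeta^{\mathrm{UC}}(N,\delta)=1/N$. Here $P^\star=0$. All three dual functions equal $-1-|\gamma|$, so $\hat D^\star=-1$ and all optimal multipliers vanish. Inequality \eqref{eq:orig} would read $1\le1/2+1/N_{\min}$, which fails for $N_{\min}\ge3$.

\subsection{Abstract feature spaces}

Theorem~\ref{thm:main} remains true when $\X$ is an arbitrary measurable space. Only the choice of partitions in Lemma~\ref{lem:round} changes.

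An atomless probability space has, for each $r$, a finite partition into sets of measure at most $1/r$. Indeed, every set of positive measure has a subset with measure in $(0,1/r]$, obtained by splitting repeatedly and keeping the lighter part. A maximal disjoint family of sets with measure in $(0,1/r]$ is countable, and by maximality it covers the space up to a null set. Finitely many of its members leave a remainder of measure at most $1/r$, which serves as the last cell.

Choose such a partition for the law of $x$ under each $\P_k$. Let $\EE_r$ be the common refinement of these and $\EE_{r-1}$, starting from $\EE_0=\{\X\}$. The set $S$ lies in at most $n$ cells of $\EE_r$, so $\P_k(x\in S)\le n/r$ for every $r$. Thus $S$ is again null, and the rest of the proof is unchanged.

\end{document}
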